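# The Sampling Complexity of Interval Probability Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds for abstract plans and interval Bayesian networks are obtained by evaluating icc-trees, which are exponentially large probability trees with intervals on their branches. We ask how many leaves a randomized algorithm must read to estimate the upper expectation of such a tree with additive error $\varepsilon$, given black-box access to leaf values in $[0,1]$. Our bounds do not depend on the branching. They depend on the depth $n$ and on the largest sum $K$ of squared, normalized interval widths along a path. For fixed $K$ and a fixed integer $k\ge K$, error $(4eK/k)^{k/2}$ is attainable with $n^{k-1+o(1)}$ leaves, while error $(c_0K/k)^{k/2}$ requires $n^{k-o(1)}$ leaves, for an absolute constant $c_0>0$. So for fixed $K$ there is a polynomial approximation scheme but no fully polynomial one, and the optimal degree is $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. Error $1/10$ has polynomial cost exactly when $K$ stays bounded. For $1\le K\le n$ and $\varepsilon$ below both $e^{-K}$ and an absolute constant, we determine the logarithm of the cost up to a constant factor.

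**Keywords:** Imprecise probabilities, icc-trees, Monte Carlo methods, query complexity, interval Bayesian networks.

## 1. INTRODUCTION

Ha, Doan, Vu and Haddawy [9] showed that one computation underlies both the evaluation of abstract plans and propagation in interval Bayesian networks. The model is unfolded into a tree with interval-valued branch probabilities, called an *icc-tree*, and a knapsack problem is solved at every node from the leaves upward. The same backward recursion is central to the theory of imprecise probability trees [5]. Its drawback is that the tree grows exponentially with the number of actions or variables.

With precise probabilities, size is no obstacle to approximation: averaging over $\varepsilon^{-2}$ random leaves gives error $\varepsilon$ in any tree. How much of this survives when the probabilities become intervals? Monte Carlo estimators of lower and upper expectations have been analyzed by optimizing an empirical mean over the set of distributions [6,17]. In an icc-tree, however, that set has free parameters at every node. Sparse sampling [13] avoids a dependence on the state space but remains exponential in the depth.

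The closest algorithms we know of come from numerical analysis. Multilevel Picard methods have polynomial cost for nested expectations in which the nonlinear part of each of the $n$ steps has order $1/n$ [1]. They also have polynomial cost for heat equations with gradient-dependent nonlinearities and Lipschitz data [12]. For optimal stopping, a different nonlinear recursion, Chen and Goldberg [3] give an approximation scheme that allows full path dependence. These results do not cover intervals of width $n^{-1/2}$ or more together with arbitrary leaf values.

We give an algorithm for this setting, and lower bounds that match it. Let $K$ be the largest sum of squared, normalized widths along a path (Definition 2.2). Let $Q(n,K,\varepsilon)$ be the worst-case number of black-box leaf values in $[0,1]$ that must be read to reach root mean square error $\varepsilon$. There are three main results.

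1. *The attainable error falls in steps, at integer powers of $n$.* For fixed $K$ and a fixed integer $k\ge K$, a budget of $n^{k-1+o(1)}$ leaves gives error $(4eK/k)^{k/2}$. A budget almost $n$ times larger does not give error $(c_0K/k)^{k/2}$.
2. *Error $1/10$ has cost polynomial in $n$ if and only if $K$ is bounded.*
3. If $1\le K\le n$, and $L=\ln(1/\varepsilon)$ is at least $K$ and at least an absolute constant, then
$$\ln Q(n,K,\varepsilon)=\Theta\!\left(L+\frac{L\,\ln(n/K)}{\ln(eL/K)}\right).$$

In particular, a deep tree with normalized widths $\delta\le 1/2$ can be evaluated to error $e^{-n\delta^2}$ from $\exp(O(n\delta^2\ln(1/\delta)))$ leaves, whatever its branching. This exponent has the optimal order.

Section 2 sets up the problem. Section 3 approximates the upper expectation by a rapidly converging sequence of corrections to an ordinary expectation, and Section 4 estimates these corrections by sampling. Section 5 contains the lower bounds, and Section 6 derives the three results above. Section 7 treats plans, networks and evidence.

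## 2. ICC-TREES AND THEIR IMPRECISION

For a random variable $X$ we write $\|X\|=(EX^2)^{1/2}$, and $\operatorname{sd}(X)$ for its standard deviation.

**Definition 2.1.** An *icc-tree* is a finite rooted tree in which the branch leading to each non-root node $c$ carries an interval $[\ell_c,u_c]\subseteq[0,1]$. For an internal node $v$, let $\mathcal P_v$ be the set, assumed nonempty, of distributions $p$ on the children of $v$ with $\ell_c\le p_c\le u_c$. An *instantiation* selects one member of each $\mathcal P_v$, and so defines a distribution $P$ on the leaves. The *upper expectation* of a function $f$ on the leaves is $\overline Ef=\max_P E_Pf$.

Equivalently, $\overline Ef=V(\mathrm{root})$, where $V=f$ on the leaves and
$$V(v)=\max_{p\in\mathcal P_v}\sum_c p_cV(c).$$
In [9] the leaves carry intervals as well. The upper endpoint at the root is then $\overline E$ applied to the upper endpoints at the leaves. The lower endpoint is symmetric.

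**Definition 2.2.** Delete the branches that have probability zero in every instantiation, and fix a positive *reference distribution* $q\in\mathcal P_v$ at each internal node. Put
$$\alpha_c=\frac{u_c-q_c}{q_c},\qquad \beta_c=\frac{q_c-\ell_c}{q_c},\qquad w_c=\max(\alpha_c,\beta_c),\qquad \delta_v^2=\sum_c q_cw_c^2 .$$
We call $\delta_v$ the *normalized width* at $v$. The *imprecision* of the tree is the largest value of $\sum\delta_v^2$ along a path from the root to a leaf. A *reference walk* descends the tree according to $q$.

**Definition 2.3.** For $K>0$, $Q(n,K,\varepsilon)$ is the least $N$ with the following property. For every icc-tree of depth at most $n$ and imprecision at most $K$, some randomized algorithm reads at most $N$ values of $f$ and returns $X$ with $\|X-\overline Ef\|\le\varepsilon$, for every $f$ with values in $[0,1]$. The algorithm knows the tree and may choose its leaves adaptively.

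For a vector $y$ indexed by the children of $v$, define the *gain*
$$g_v(y)=\max_{p\in\mathcal P_v}\sum_c(p_c-q_c)y_c .$$
Thus $V(v)=\sum_cq_cV(c)+g_v(V)$. We will use four elementary properties.

**Fact 1.** $g_v(0)=0$ and $|g_v(y)-g_v(y')|\le\delta_v\operatorname{sd}_q(y-y')$. This follows from the Cauchy–Schwarz inequality, since every $p\in\mathcal P_v$ satisfies $\sum_c(p_c-q_c)=0$ and $\sum_c(p_c-q_c)^2/q_c\le\delta_v^2$.

**Fact 2.** Let $\psi_c(t)=\max(\alpha_ct,-\beta_ct)$, a nonnegative, convex, $w_c$-Lipschitz function. Linear programming duality gives
$$g_v(y)=\min_{z\in\mathbb R}\sum_cq_c\,\psi_c(y_c-z).$$
The minimizing $z$ is the cutoff value of the greedy knapsack algorithm in [9].

**Fact 3.** $-\overline E(-h)\le\overline E(f+h)-\overline Ef\le\overline Eh$, and $\overline E(a+bf)=a+b\overline Ef$ for constants $a$ and $b\ge0$.

**Fact 4.** If the imprecision is at most $K$, every instantiation satisfies
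$$|E_Ph-E_qh|\le\sqrt{e^K-1}\,\operatorname{sd}_q(h).$$
Indeed, the likelihood ratio of one step has second moment at most $1+\delta_v^2$. By induction from the leaves, that of the whole path has second moment at most $e^K$. Now apply Cauchy–Schwarz.

**Example 2.4.** Let $\mathcal B(n,\delta)$ be the full binary tree of depth $n$ with all intervals equal to $[(1-\delta)/2,(1+\delta)/2]$ and with uniform $q$. Its imprecision is $n\delta^2$. Identify its leaves with $x\in\{-1,1\}^n$. The instantiations are the distributions with $|E[x_t\mid x_1,\dots,x_{t-1}]|\le\delta$, known as Santha–Vazirani sources [16]. For a linear function,
$$\overline E\sum_t\zeta_tx_t=\delta\sum_t|\zeta_t|. \tag{1}$$
With $|\zeta_t|=n^{-1/2}$, the intervals move the mean by $\sqrt{n\delta^2}$ standard deviations. This is why squared widths set the scale.

## 3. SUCCESSIVE CORRECTIONS TO THE REFERENCE EXPECTATION

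Unrolling the recursion along a reference walk $v_0=v,v_1,\dots$ gives
$$V(v)=E\Big[f+\sum_tg_{v_t}(V)\Big].$$
Here $f$ is evaluated at the final leaf, and the sum runs over the internal nodes visited. We iterate this identity, setting $V_{-1}=0$ and
$$V_j(v)=E\Big[f+\sum_tg_{v_t}(V_{j-1})\Big]\qquad(j\ge0).$$
Thus $V_0$ is the reference expectation, and $V_j$ nests only $j$ maximizations, however deep the tree is.

This is a discrete Picard iteration. The proof below adapts the weighted-norm estimate for backward stochastic differential equations [7]. Such equations describe the continuous-time counterpart of Example 2.4 [4].

**Theorem 3.1.** Suppose that the imprecision is at most $K>0$ and that $f$ has values in $[0,1]$. For every integer $k\ge2K$,
$$|\overline Ef-V_{k-1}(\mathrm{root})|\le(eK/k)^{k/2}.$$

*Proof.* Add precise one-child nodes so that all leaves have depth $n$. Let $v_0,\dots,v_n$ be the reference walk from the root. Write $E_t$ for expectation given $v_t$, and $\delta_t$ for $\delta_{v_t}$. Put $\nu=k/K\ge2$ and $W_t=\prod_{i<t}(1+\nu\delta_i^2)$. Note that $W_{t+1}$ is determined by $v_t$, and that $W_n\le e^k$.

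Let $Y_t$ and $Z'_t$ be functions of $v_t$ with $|Y_t-E_tY_{t+1}|\le\delta_tZ'_t$. Let $Z_t^2$ be the variance of $Y_{t+1}$ given $v_t$. By Cauchy–Schwarz,
$$\begin{aligned}Y_t^2&\le(1+\nu\delta_t^2)\big((E_tY_{t+1})^2+Z_t'^2/\nu\big)\\&=(1+\nu\delta_t^2)\big(E_tY_{t+1}^2-Z_t^2+Z_t'^2/\nu\big).\end{aligned}$$
Multiplying by $W_t$, taking expectations and summing over $t<n$, we get
$$Y_0^2+E\sum_tW_{t+1}Z_t^2\le E[W_nY_n^2]+\frac1\nu E\sum_tW_{t+1}Z_t'^2. \tag{2}$$

For $j\ge-1$, let $Z_{j,t}^2$ be the variance of $(V-V_j)(v_{t+1})$ given $v_t$, and let $M_j=E\sum_tW_{t+1}Z_{j,t}^2$.

First take $Y_t=V(v_t)-1/2$. By Fact 1 we may use $Z'_t=Z_t=Z_{-1,t}$. Then (2) gives $M_{-1}\le e^k/4+M_{-1}/2$, so $M_{-1}\le e^k$.

Next take $Y_t=(V-V_j)(v_t)$ with $j\ge0$. Here $Y_n=0$ and
$$Y_t-E_tY_{t+1}=g_{v_t}(V)-g_{v_t}(V_{j-1}),$$
so we may use $Z'_t=Z_{j-1,t}$. Now (2) gives
$$\big((V-V_j)(\mathrm{root})\big)^2+M_j\le M_{j-1}/\nu .$$
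Applying this for $j=0,\dots,k-1$ bounds the squared error by $\nu^{-k}e^k$. □

## 4. EVALUATING ICC-TREES BY SAMPLING

Ordinary nested sampling of $V_j$ would pay for full accuracy at each of its $j$ layers. We avoid this with multilevel differences [8,10], as multilevel Picard methods do [1,12]. The node at which a correction is evaluated is chosen by a random clock, as in [11]. To remove the dependence on the branching, we estimate the one-variable function in Fact 2 uniformly in $z$. This uses a maximal inequality of a standard kind.

**Lemma 4.1.** Let $D_1,\dots,D_N$ be independent copies of a random continuous monotone function $D:\mathbb R\to\mathbb R$, whose direction may also be random. If $\sup_z|D(z)|\le B$ with $\|B\|<\infty$, then
$$\Big\|\sup_z\Big|\frac1N\sum_iD_i(z)-ED(z)\Big|\Big\|\le\frac{9\|B\|}{\sqrt N}.$$

*Proof.* Put $I=D(-\infty)$ and $J=D(+\infty)-I$, so that $|J|\le2B$. Given $D$, draw $T$ with distribution function $(D-I)/J$, taking $T=0$ if $J=0$. Then
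$$D(z)=I+E[J\mathbf 1_{T\le z}\mid D].$$
The terms $I$ contribute at most $\|B\|/\sqrt N$. By Jensen's inequality and symmetrization, the other terms contribute at most
$$\frac2N\Big\|\sup_z\Big|\sum_i\sigma_iJ_i\mathbf 1_{T_i\le z}\Big|\Big\|,$$
where the $\sigma_i$ are independent uniform signs. Condition on the pairs $(J_i,T_i)$ and sort them by $T_i$. The inner sums are then partial sums of a martingale. Doob's inequality bounds the display by $(2/N)\cdot2\sqrt N\|J\|\le8\|B\|/\sqrt N$. □

Fix $\theta,\lambda\in(0,1]$ and put $N_d=\lceil4^{(1+\theta)d}\rceil$. A *stopped walk* from $v$ is a reference walk that halts at each internal node $v'$ it visits, including $v$, with probability $\lambda\delta_{v'}/(1+\lambda\delta_{v'})$. Let
$$\pi(v,v')=\frac{\lambda\delta_{v'}}{\prod_{v''}(1+\lambda\delta_{v''})},$$
where the product is over the path from $v$ to $v'$, both ends included. The probability of halting at $v'$ is $\pi(v,v')$ times the probability that a reference walk visits $v'$. Since $g_{v'}=0$ when $\delta_{v'}=0$,
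$$V_j(v)=V_0(v)+E\big[g_{v'}(V_{j-1})/\pi(v,v')\big]. \tag{3}$$
Here and below, $v'$ is the halting node, and a walk that reaches a leaf contributes zero.

The algorithm consists of two procedures. The argument $s$ is an accuracy level, and both procedures return $0$ when $s=-1$. Every call uses fresh randomness.

**Value**$(v,j,s)$ estimates $V_j(v)$. Average $f$ over $4^s$ reference walks from $v$. If $j\ge1$, add for each $i=0,\dots,s$ the average, over $N_{s-i}$ stopped walks from $v$, of
$$\frac{\mathrm{Gain}(v',j-1,i)-\mathrm{Gain}(v',j-1,i-1)}{\pi(v,v')}.$$

**Gain**$(v,j,s)$ estimates $g_v(V_j)$. Start with the function $z\mapsto\sum_cq_c\psi_c(-z)$. Add for each $i=0,\dots,s$ the average, over $N_{s-i}$ children $c$ drawn from $q$, of the function
$$z\mapsto\psi_c\big(\mathrm{Value}(c,j,i)-z\big)-\psi_c\big(\mathrm{Value}(c,j,i-1)-z\big). \tag{4}$$
The resulting function $\hat H$ is piecewise linear and bounded below. Return its minimum.

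**Theorem 4.2.** Consider an icc-tree of depth at most $n$, imprecision at most $K>0$ and arbitrary branching, with leaf values in $[0,1]$. Let $k\ge2K$ be an integer and let $\theta,\eta\in(0,1]$. For suitable $\lambda$ and $s$, the output $X$ of $\mathrm{Value}(\mathrm{root},k-1,s)$ satisfies
$$\|X-\overline Ef\|\le(eK/k)^{k/2}+\eta ,$$
and the number of leaves read is at most
$$\left[\frac6\eta\left(\frac{10^4}{\theta^3}\Big(1+\frac{\sqrt{nK}}k\Big)\right)^{k-1}\right]^{2+4\theta}.$$

*Proof.* Let $R(v)$ be the largest product of the factors $1+\lambda\delta_{v'}$ along a path from $v$ to a leaf, with $R=1$ at leaves. Let $R^-(v)$ be the maximum of $R$ over the children of $v$. By the definition of $\pi$,
$$\delta_{v'}R^-(v')/\pi(v,v')\le R(v)/\lambda. \tag{5}$$
Since $1-2^{-\theta}\ge\theta/2$, we also have
$$\sum_{i=0}^s2^{-i}N_{s-i}^{-1/2}\le(2/\theta)\,2^{-s}. \tag{6}$$

*Error.* Put $a_j=(400/(\theta^2\lambda))^j$. We prove by induction that for all $v$ and all $s\ge-1$,
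$$\|\mathrm{Value}(v,j,s)-V_j(v)\|\le a_jR(v)\,2^{-s}, \tag{$A_j$}$$
$$\|\mathrm{Gain}(v,j,s)-g_v(V_j)\|\le(55/\theta)\,a_j\delta_vR^-(v)\,2^{-s}. \tag{$B_j$}$$
Statement $(A_0)$ is the usual bound for a sample mean.

Assume $(A_j)$ and put $b=a_j\delta_vR^-(v)$. Its case $s=-1$ says that $|V_j(c)|\le2a_jR(c)$. By Fact 1, $|g_v(V_j)|\le2b$, which gives $(B_j)$ for $s=-1$.

Now let $s\ge0$ and $H(z)=\sum_cq_c\psi_c(V_j(c)-z)$. The expectations of the levels telescope, so
$$E\hat H(z)=\sum_cq_c\,E\psi_c(\mathrm{Value}(c,j,s)-z).$$
As $\sum_cq_cw_c\le\delta_v$, this is within $b2^{-s}$ of $H(z)$ for every $z$.

The function (4) is monotone because $\psi_c$ is convex. It is bounded by $w_c$ times the absolute difference of the two calls, and this bound has norm at most $3b2^{-i}$. Lemma 4.1 and (6) give
$$\big\|\sup_z|\hat H(z)-H(z)|\big\|\le(1+54/\theta)\,b\,2^{-s}.$$
The minima of $\hat H$ and $H$ differ by at most their uniform distance, so Fact 2 gives $(B_j)$.

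Next assume $(B_{j-1})$ and put $b=55a_{j-1}R(v)/(\theta\lambda)$. By (5), conditionally on the halting node $v'$,
$$\big\|\mathrm{Gain}(v',j-1,i)-g_{v'}(V_{j-1})\big\|/\pi(v,v')\le b2^{-i}\qquad(i\ge-1).$$
With $i=-1$, equation (3) gives $|V_j(v)|\le1+2b\le2a_jR(v)$. This is $(A_j)$ for $s=-1$.

For $s\ge0$, telescoping and (3) bound the bias by $b2^{-s}$. The average of $f$ has standard deviation at most $2^{-s}$, and a single term at level $i$ has norm at most $3b2^{-i}$. By (6), the total error is at most
$$(1+7b/\theta)\,2^{-s}\le a_jR(v)\,2^{-s}.$$
This proves $(A_j)$.

*Cost.* Let $\Gamma=4^{1+2\theta}$. Then $\sum_{i\le s}2N_{s-i}\Gamma^i\le(8/\theta)\Gamma^s$. Using this once for each procedure, induction shows that $\mathrm{Value}(v,j,s)$ reads at most $(65/\theta^2)^j\Gamma^s$ leaves.

Take $\lambda=k/(k+\sqrt{nK})$. Along any path $\sum\delta_v\le\sqrt{nK}$, so $R(\mathrm{root})\le e^k$. Let $s$ be the least integer with $2^s\ge a_{k-1}e^k/\eta$. The error bound follows from $(A_{k-1})$ and Theorem 3.1. The cost bound follows from
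$$\Gamma^s\le(2a_{k-1}e^k/\eta)^{2+4\theta},$$
because $2e<6$ and $400e\sqrt{65}<10^4$. □

**Remark 4.3.** Only the treatment of the branching uses intervals. Suppose the $\mathcal P_v$ are arbitrary closed convex sets containing $q$, on at most $d$ children, and put $\delta_v^2=\max_p\sum_c(p_c-q_c)^2/q_c$. Let Gain apply $g_v$ directly to level-$s$ estimates for all the children. Then $(B_j)$ follows from Fact 1, and Theorem 4.2 holds with an extra factor $d^{k-1}$ in the cost.

## 5. LOWER BOUNDS

For fixed $K$, each correction in Theorem 4.2 costs a factor of about $n$. We now show that this factor is unavoidable, already on the trees $\mathcal B(n,\delta)$ with leaf values $0$ and $1$.

By (1), a block of levels responds to the $\ell_1$ norm of a vector of small coefficients. That norm can be hidden from a sampler, in the spirit of the moment-matching argument of Lepski, Nemirovski and Spokoiny [14]. We then stack $k$ blocks so that their costs multiply.

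### 5.1. TWO RANDOM LABELINGS

**Lemma 5.1.** There are symmetric random variables $\xi^0,\xi^1$ with all moments finite such that:

1. the difference $\chi$ of their characteristic functions vanishes unless $1<|t|<2$;
2. the numbers $\rho_b=E|\xi^b|$ satisfy $\rho_1>\rho_0$.

*Proof.* Take a nonzero smooth even function $\chi\le0$ that vanishes unless $1<|t|<2$. Write $\chi(t)=\int e^{itx}\omega(x)\,dx$, where $\omega$ is a real even Schwartz function. Since $\int\omega=\chi(0)=0$, we can rescale so that the positive and negative parts of $\omega$ are probability densities. Let these be the laws of $\xi^1$ and $\xi^0$, respectively. From $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}dt$ we get
$$\rho_1-\rho_0=-\frac2\pi\int_0^\infty\chi(t)\,t^{-2}dt>0. \qquad\square$$

Fix these two variables once and for all. Choose positive integers $m,r$ and a trigonometric polynomial $\varphi:\mathbb R\to[0,1]$ of degree $D$. For $b\in\{0,1\}$ we define a random labeling $F^b_j$ of the leaves of $\mathcal B(jm,\delta)$. The labeling $F_0^b$ is the single value $b$. The labeling $F^b_{j+1}$ is drawn as follows.

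1. Draw $\zeta_1,\dots,\zeta_m$ independently with the law of $\xi^b/r$. Put $S(x)=\sum_t\zeta_tx_t$ for $x\in\{-1,1\}^m$.
2. Independently for each $x$, draw a bit $b(x)$ with mean $\varphi(S(x))$.
3. Label the subtree below $x$ with an independent copy of $F_j^{b(x)}$.

Let $\operatorname{adv}_j(N)$ be the largest difference between the probabilities of accepting $F^1_j$ and $F^0_j$, over all algorithms that read at most $N$ leaves. The exact case of part (c) below is the familiar composition of bounded indistinguishability; compare [2].

**Lemma 5.2.** For all positive integers $N$ and $k$:

(a) If $ND\le r$, then $\operatorname{adv}_1(N)=0$.

(b) If $\varphi(z)=(1+\sin z)/2$, then $\operatorname{adv}_1(N)\le4mr\,e^{-r^2/(2N)}$.

(c) $\operatorname{adv}_k(N^k)\le(3N^k)^{k-1}\operatorname{adv}_1(N)$.

*Proof.* For (a) and (b) it suffices to consider a deterministic algorithm that never repeats a query. Given $\zeta$, its acceptance probability $A(\zeta)$ is a sum over accepting transcripts. Each term is a product of at most $N$ factors $\varphi(S(x))$ or $1-\varphi(S(x))$.

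Change the laws of $\zeta_1,\dots,\zeta_m$ one at a time. With the other coordinates fixed, write
$$A=\sum_{|s|\le ND}A_se^{is\zeta_t}.$$
Changing the law of $\zeta_t$ alters the mean of $A$ by $\sum_sA_s\chi(s/r)$. This vanishes if $ND\le r$, which proves (a).

In case (b), $\varphi(z)=\sin^2(z/2+\pi/4)$. For complex $z$ we therefore have
$$|\varphi(z)|+|1-\varphi(z)|=\cosh(\operatorname{Im}z).$$
Give $\zeta_t$ an imaginary part $y$. Induction over the decision tree yields $|A|\le\cosh^Ny\le e^{Ny^2/2}$. Computing $A_s$ on the line $y=-s/N$ gives
$$|A_s|\le e^{Ny^2/2+sy}=e^{-s^2/(2N)}.$$
At most $2r$ integers satisfy $r<|s|<2r$, and $|\chi|\le2$. Summing over the $m$ coordinates proves (b).

For (c) we show that
$$\operatorname{adv}_{j+1}(NM)\le\operatorname{adv}_1(N)+2NM\operatorname{adv}_j(M). \tag{7}$$
The bits $b(x)$ form a copy of $F_1^b$. Given an algorithm with $NM$ queries, simulate it from these bits as follows. Answer its first $M$ queries below $x$ from a private copy of $F^0_j$. If it makes a further query there, read $b(x)$. Then redraw the subtree from $F_j^{b(x)}$ conditioned on the answers already given, or arbitrarily if those answers have probability zero. The simulation reads at most $N$ bits, so its advantage is at most $\operatorname{adv}_1(N)$.

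If each private copy were drawn from $F_j^{b(x)}$ instead, the simulation would be exact. Make this replacement one subtree at a time, in the order in which the subtrees are first queried. There are at most $NM$ replacements. Each private copy is read at most $M$ times, so each replacement changes the acceptance probability by at most $\operatorname{adv}_j(M)$. Doing this for both values of $b$ proves (7). Induction with $M=N^j$ gives (c). □

The construction adds independent noise at the bottom of each block. The intervals can exploit very little of it.

**Lemma 5.3.** Let $\delta\le1/8$. Suppose the values $h(x)$ at the leaves of $\mathcal B(m,\delta)$ are independent, with mean zero and variance at most $\sigma^2$. Then for every fixed $f$,
$$\|\overline E(f+h)-\overline Ef\|\le2(4\delta+0.8^m)\,\sigma .$$

*Proof.* Evaluate $\overline Eh$ from the leaves upward. A node whose children have values $X,Y$ gets the value
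$$T(X,Y)=\frac{X+Y}2+\frac\delta2|X-Y|,$$
and $X,Y$ are independent. If both have standard deviation at most $s$, then
$$\operatorname{sd}(T)\le(1+\delta)s/\sqrt2\le0.8s.$$
Since $E|X-Y|\le|EX-EY|+\sqrt2s$, we also have
$$\min(EX,EY)\le ET\le\max(EX,EY)+\delta s/\sqrt2 .$$
So $\overline Eh$ has mean in $[0,4\delta\sigma]$ and standard deviation at most $0.8^m\sigma$. The same holds for $\overline E(-h)$, and Fact 3 finishes the proof. □

In the next two proofs, $X_j^b=\overline EF_j^b$, $\mu_j^b=EX_j^b$ and $G_j=\mu_j^1-\mu_j^0$. We take $m=\lfloor n/k\rfloor$ and regard $F_k^b$ as a labeling of $\mathcal B(n,\delta)$ that ignores the last $n-km$ coordinates.

### 5.2. SMALL ERRORS

**Theorem 5.4.** There are absolute constants $c_0\in(0,1)$ and $m_0$ with the following property. Let $K=n\delta^2$, and let $k$ be a positive integer with $K\le k\le\min(n\delta,\,n/m_0)$. Every randomized algorithm that reads at most
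$$\max\left\{(n/k)^{k/2},\ \Big\lfloor\frac n{8k^3\ln n}\Big\rfloor^k\right\}$$
leaves of $\mathcal B(n,\delta)$ has root mean square error greater than $(c_0K/k)^{k/2}$ on some labeling with values in $\{0,1\}$.

*Proof.* Take $\varphi(z)=(1+\sin z)/2$ and $r=\lceil A\sqrt m\rceil$. The absolute constant $A\ge2$ will be chosen first, and $m_0$ afterwards. The hypotheses give $m\delta^2\le1$ and $\delta\ge1/(2m)$. For large $m_0$ we thus have $0.8^m\le\delta\le1/8$ and $r\le m$.

Put $\tau=\delta m/r$ and $\Delta=\rho_1-\rho_0$. We claim that for all $j\ge0$ and both $b$,
$$G_j\ge(\Delta\tau/4)^j\qquad\text{and}\qquad\operatorname{sd}(X_j^b)\le G_j/10. \tag{8}$$
This is clear for $j=0$. Assume it for $j$, and consider $F_{j+1}^b$.

Given $\zeta$, the values of the nodes $x$ at depth $m$ are independent. They have means $\mu_j^0+G_j\varphi(S(x))$ and variances at most $G_j^2/4+G_j^2/100\le G_j^2$. Write them as
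$$\mu_j^0+\frac{G_j}2+\frac{G_j}2S(x)+\frac{G_j}2\big(\sin S(x)-S(x)\big)+h(x),$$
where $h$ is centered given $\zeta$. We treat the three nonconstant terms in turn, writing $C$ for absolute constants.

*The linear term.* By (1), $\overline ES=\delta\sum_t|\zeta_t|$. This has mean $\tau\rho_b$ and standard deviation at most $C\tau/\sqrt m$.

*The remainder.* The function $\sin S-S$ is odd in $x$, so its reference mean is zero. It is bounded by $|S|^3/6$. Also $ES^6\le Cm^3/r^6$, since $rS$ is a sum of $m$ independent symmetric variables with bounded sixth moments. By Facts 3 and 4, this term changes the upper expectation by a quantity of norm at most
$$CG_j\,\delta\sqrt m\,(\sqrt m/r)^3\le C\tau G_j/A^2 .$$

*The noise.* By Lemma 5.3, applied conditionally on $\zeta$, the term $h$ changes the upper expectation by a quantity of norm at most $10\delta G_j\le20A\tau G_j/\sqrt m$.

Together these give
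$$\Big\|X_{j+1}^b-\mu_j^0-\frac{G_j}2-\frac{\tau\rho_bG_j}2\Big\|\le C\Big(\frac1{A^2}+\frac A{\sqrt m}\Big)\tau G_j\le\frac{\Delta\tau G_j}{40},$$
where the last step fixes $A$ and then $m_0$. Hence $G_{j+1}\ge\Delta\tau G_j/4$ and $\operatorname{sd}(X_{j+1}^b)\le G_{j+1}/10$. This proves (8).

Since $\tau\ge\delta\sqrt m/(2A)$ and $m\delta^2\ge K/(2k)$, we have $G_k/10\ge(c_0K/k)^{k/2}$ for a suitable $c_0$.

Suppose an algorithm has error at most $G_k/10$ on every labeling. On $F_k^b$ its output is then within $G_k/5$ of $\mu_k^b$ in norm. By Chebyshev's inequality, comparing the output with $(\mu_k^0+\mu_k^1)/2$ identifies $b$ with probability at least $21/25$. This is an advantage greater than $1/2$.

Neither budget permits such an advantage. For $N=r\ge\sqrt{n/k}$, parts (a) and (c) of Lemma 5.2 give $\operatorname{adv}_k(N^k)=0$. For $N=\lfloor n/(8k^3\ln n)\rfloor\ge1$, parts (b) and (c) give
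$$\operatorname{adv}_k(N^k)\le(3n^k)^{k-1}\cdot4n^2\cdot n^{-4k^2}\le n^{-k^2}<1/2. \qquad\square$$

### 5.3. CONSTANT ERRORS

If each block has imprecision of order $\ln k$, the gap between the two labelings passes through all $k$ blocks almost intact.

**Theorem 5.5.** For each positive integer $k$ there is $K_k=O(k\ln(2k))$ such that root mean square error $1/5$ on $\mathcal B(n,\sqrt{K_k/n})$ requires $\Omega(n^{k/2})$ leaves as $n\to\infty$. The constant in $\Omega$ depends on $k$.

*Proof.* Put $\rho=\rho_0/\rho_1$, $d=(1-\rho)/4$ and $\gamma=1/(60k)$. By Fejér's theorem there is a trigonometric polynomial $\varphi:\mathbb R\to[0,1]$ with $\varphi\le\gamma$ on $[-\rho-d,\rho+d]$ and $\varphi\ge1-\gamma$ on $[1-d,1+d]$. Its degree $D$ depends only on $k$.

Let $K_k=Ck\ln(1/\gamma)$ for a large absolute constant $C$. Put $\delta=\sqrt{K_k/n}$ and $r=\lceil\rho_1\delta m\rceil$. As $n\to\infty$, the law of large numbers gives, in probability,
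$$\delta\sum_t|\zeta_t|\to\frac{\rho_b}{\rho_1},\qquad\sum_t\zeta_t^2\to\frac{E(\xi^b)^2}{\rho_1^2\,C\ln(1/\gamma)}.$$

Under any instantiation, $S$ is a martingale plus a drift of absolute value at most $\delta\sum|\zeta_t|$. One instantiation has drift exactly $\delta\sum|\zeta_t|$. By the Azuma–Hoeffding inequality, the martingale exceeds $d/2$ in absolute value with probability at most $2\exp(-d^2/(8\sum\zeta_t^2))$. For large $C$, this bound is at most $\gamma$ with probability $1-o(1)$ over $\zeta$.

So, with probability $1-o(1)$, we have $\overline E\varphi(S)\le2\gamma$ if $b=0$, and $\overline E\varphi(S)\ge1-2\gamma$ if $b=1$.

The values at depth $m$ are $\mu_j^0+G_j\varphi(S(x))$ plus conditionally independent centered noise of variance at most $1$. By Lemma 5.3 the noise contributes $o(1)$. Hence, for large $n$ and as long as $G_j\ge0$,
$$\mu_{j+1}^0\le\mu_j^0+3\gamma,\qquad\mu_{j+1}^1\ge\mu_j^1-3\gamma .$$
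By induction, $\mu_k^0\le1/20$ and $\mu_k^1\ge19/20$.

Take an algorithm with error at most $1/5$, clip its output to $[0,1]$, and accept with probability equal to the output. The advantage is at least $1/2$. By parts (a) and (c) of Lemma 5.2, the algorithm reads more than $\lfloor r/D\rfloor^k=\Omega(n^{k/2})$ leaves. □

## 6. THE SAMPLING COMPLEXITY OF ICC-TREES

We now compare the two sides, beginning with deep trees of fixed imprecision.

**Theorem 6.1.** Fix $K>0$ and an integer $k\ge K$. As $n\to\infty$,
$$Q\big(n,K,(4eK/k)^{k/2}\big)\le n^{k-1+o(1)},\qquad Q\big(n,K,(c_0K/k)^{k/2}\big)\ge n^{k-o(1)}.$$
Consequently, for fixed $K$, the lower and upper limits of $\ln Q(n,K,\varepsilon)/\ln n$ as $n\to\infty$ are both
$$(2+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\qquad(\varepsilon\to0).$$

*Proof.* The first bound is trivial if $4eK\ge k$. Otherwise, apply Theorem 4.2 with $\eta=(eK/k)^{k/2}$. Its cost is $O(n^{(k-1)(1+2\theta)})$ for every fixed $\theta$. The second bound is Theorem 5.4 with $\delta=\sqrt{K/n}$.

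For the last statement, note that for any constant $C>0$, the equation $(CK/k)^{k/2}=\varepsilon$ gives $k\ln k\sim2\ln(1/\varepsilon)$ as $\varepsilon\to0$. □

In particular, no algorithm has cost polynomial in both $n$ and $1/\varepsilon$, for any fixed $K>0$.

**Theorem 6.2.** For a sequence of positive numbers $K(n)$, the cost $Q(n,K(n),1/10)$ is bounded by a polynomial in $n$ if and only if $K(n)$ is bounded.

*Proof.* If $K(n)$ is bounded, use Theorem 4.2 with fixed $k,\theta,\eta$. If it is unbounded, then for each $k$ it exceeds $K_k$ infinitely often. Since $Q$ is nondecreasing in $K$, Theorem 5.5 gives a cost of $\Omega(n^{k/2})$ along those $n$. □

The next theorem lets all three parameters vary together. It includes intervals of constant width.

**Theorem 6.3.** There is an absolute constant $L_0$ such that, whenever $1\le K\le n$ and $L=\ln(1/\varepsilon)\ge\max(K,L_0)$,
$$\ln Q(n,K,\varepsilon)=\Theta\!\left(L+\frac{L\ln(n/K)}{\ln(eL/K)}\right),$$
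with absolute implied constants.

*Proof.* Put $x=L/K$ and $\kappa=L/\ln(ex)$. Then $1\le x\le L$ and $K\le\kappa\le L$.

For the upper bound take $k=\lceil8\kappa\rceil$. Since $\ln(ex)\le\sqrt{ex}$ and $e^2<8$, we have $k/(eK)\ge\sqrt{ex}$. Thus $k\ge2K$ and
$$(eK/k)^{k/2}\le(ex)^{-k/4}\le\varepsilon^2\le\varepsilon/2 .$$
Apply Theorem 4.2 with $\theta=1$ and $\eta=\varepsilon/2$. As $\sqrt{nK}/k\le\sqrt{n/K}$, the logarithm of the cost is $O(L+\kappa\ln(n/K))$.

For the lower bound, first take one precise node with $\lfloor1/(10\varepsilon)\rfloor$ equally likely children. An algorithm with error $\varepsilon$ distinguishes the zero labeling from a labeling with a single $1$ at a random leaf. It must therefore read a constant fraction of the leaves, so $\ln Q=\Omega(L)$.

Now put $\delta=\sqrt{K/n}$. If $1/\delta<\max(2x,m_0)$, then $\kappa\ln(n/K)=O(L)$ and we are done. Otherwise set
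$$m=\lfloor1/(x\delta^2)\rfloor,\qquad k=\lceil c_1\kappa\rceil,$$
with a small absolute constant $c_1$. Then $m\ge1/\delta\ge m_0$ and $1/(2x)\le m\delta^2\le1$. Also $k\le L$, so $km\le L/(x\delta^2)=n$.

The tree $\mathcal B(km,\delta)$ therefore has depth at most $n$ and imprecision at most $K$, and it satisfies the hypotheses of Theorem 5.4. With $m^{k/2}$ leaves, the error exceeds $(c_0/(2x))^{k/2}$. For an absolute constant $C$,
$$\frac k2\ln\frac{2x}{c_0}\le C(c_1\kappa+1)\ln(ex)\le Cc_1L+C\ln(eL)\le L,$$
provided that $c_1$ is small and $L_0$ is large. So the error exceeds $\varepsilon$. It follows that
$$\ln Q\ge\frac k2\ln m\ge\frac{c_1\kappa}4\ln(n/K). \qquad\square$$

**Remark 6.4.** For $L_0\le K\le n$ and $e^{-K}<\varepsilon\le1/10$, our bounds do not match in general. Theorem 6.3 still gives $\ln Q=O(K\ln(en/K))$.

In the other direction, $Q\ge0.8e^{K/8}-1$. To see this, put $\delta=\sqrt{K/n}$ and label $\mathcal B(n,\delta)$ by the indicator of $\sum s_tx_t\ge\delta n/2$, for uniformly random signs $s_t$. By Hoeffding's inequality, the upper expectation is at least $1-e^{-K/8}$, while each fixed leaf equals $1$ with probability at most $e^{-K/8}$. With $N$ reads, the mean clipped output differs from that on the zero labeling by at most $Ne^{-K/8}$. Accuracy requires a difference of at least $0.8-e^{-K/8}$.

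## 7. ABSTRACT PLANS, INTERVAL BAYESIAN NETWORKS, AND EVIDENCE

The algorithm never builds the tree. It needs only the intervals at the nodes it visits. The cost recursion in Theorem 4.2, with a larger constant, also bounds the number of walks and sampled children. The remaining work is sorting and arithmetic, which we count at unit cost.

For an abstract plan, a walk simulates one execution, and a leaf value is a utility rescaled to $[0,1]$. Suppose that the branches of an action and the utility of a state can be computed in polynomial time. For fixed $K$ and $\varepsilon$, the expected utility interval computed in [9] can then be approximated in polynomial time, even over an exponentially large state space.

For an interval Bayesian network, the nodes at depth $t$ are the assignments to the first $t$ variables of a topological ordering. A path uses one row of each table. So $K$ is at most the sum, over the variables, of the largest squared normalized width of a row. For fixed $K$ and $\varepsilon$, the bounds of [9] can be approximated in polynomial time with no restriction on treewidth. These remain outer bounds for the network. The complexity of its tight bounds is a separate question [15].

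Evidence requires no change of representation. We use Walley's generalized Bayes rule [18] with the usual bisection.

**Corollary 7.1.** Let $A$ and $O$ be sets of leaves of an icc-tree with depth at most $n$ and imprecision at most $K$. Suppose that $P(O)\ge p>0$ for every instantiation, with $p$ known. For $\varepsilon\in(0,1)$ put $s=\lceil\log_2(1/\varepsilon)\rceil$. Then $\bar\mu=\max_PP(A\mid O)$ can be found within $\varepsilon$, with probability at least $3/4$, by inspecting at most
$$s\cdot Q\big(n,K,p\varepsilon/(4\sqrt s)\big)$$
leaves.

*Proof.* For $\mu\in[0,1]$, the function $f_\mu=\mu+\mathbf 1_O(\mathbf 1_A-\mu)$ has values in $[0,1]$, and
$$\overline Ef_\mu-\mu=\max_PP(O)\big(P(A\mid O)-\mu\big).$$
This is at least $p(\bar\mu-\mu)$ when $\mu\le\bar\mu$, and at most $-p(\mu-\bar\mu)$ when $\mu\ge\bar\mu$.

Bisect $[0,1]$ for $s$ steps, using the sign of an estimate with root mean square error $p\varepsilon/(4\sqrt s)$. By Chebyshev's inequality, all $s$ estimates have error below $p\varepsilon/2$ with probability at least $3/4$. In that event a sign can be wrong only if $|\mu-\bar\mu|\le\varepsilon/2$. Hence $\bar\mu$ stays within $\varepsilon/2$ of the current bracket, and the midpoint of the last bracket is within $\varepsilon$ of $\bar\mu$. □

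Two questions remain open. One is the gap in Remark 6.4, where the imprecision is large and the requested accuracy is coarse. The other concerns leaf values given by a short explicit description. Our lower bounds treat the leaf values as a black box, and they do not rule out faster algorithms that exploit such a description.
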